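\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dvc}{d_{\mathrm{VC}}}
\newcommand{\Meq}{M_{\mathrm{eq}}}
\newcommand{\Mamp}{M_{\mathrm{amp}}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Sharp VC bounds for equiangular classes\\ and for packings in ample classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For each fixed $\gamma\in[0,1)$, we show that the largest equiangular family
of sign vectors with common normalized inner product at most $\gamma$ and
VC-dimension at most $d$ has $(2/(1-\sqrt\gamma))^{d+o(d)}$ members. We also
show that an $\eps$-separated subset of an ample class of VC-dimension $d$ has
at most $(1+2/\eps)^d$ members. For every $d$ this is asymptotically attained
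as $\eps\to0$, already in maximum classes. Thus the constant in Haussler's
packing bound is exactly $2$ for ample and for maximum classes. For
unrestricted classes we obtain only the lower bounds.
\end{abstract}

\section{Introduction and statement of results}

How many binary functions can be pairwise far apart without shattering a large
set? Let $M(\eps,d)$ be the largest cardinality of a class
$F\subseteq\{0,1\}^n$, over all $n$, that has VC-dimension at most $d$ and
pairwise normalized Hamming distances at least $\eps$. Haussler
\cite{Haussler} proved that
\begin{equation}\label{eq:haussler}
M(\eps,d)\le e(d+1)\left(\frac{2e}{\eps}\right)^d ,
\end{equation}
and asked for the best constant $c_0$ that can stand in place of $2e$. His
example gives $c_0\ge1/(2e)$, and Bshouty, Li and Long \cite{BLL} raised this
to $c_0\ge1$. A different proof of a bound of this form, with a larger
exponent, appears in \cite{HS}. The case where $n$ is proportional to $d$ is
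studied in \cite{HWS}.

Viewed as sign vectors, two functions at distance $\eps$ have normalized inner
product $\gamma=1-2\eps$. Gottlieb, Kontorovich and Mossel \cite{GKM} examined
how the growth rate in $d$ depends on $\gamma$. When all inner products are at
most $\gamma$ in absolute value, they showed that
\begin{equation}\label{eq:gkm}
|F|\le100\cdot2^{d\beta(\gamma)},\qquad
\beta(\gamma)=1/H^{-1}\bigl(\log_2(2/(1+\gamma))\bigr),
\end{equation}
where $H$ is the binary entropy. At $\gamma=0$ the base of this bound is $4$,
while Hadamard matrices give a lower bound with base $2$.

Our results point to the base $1/p$, where $p\le\frac12$ solves $2p(1-p)=\eps$:
\begin{equation}\label{eq:p}
\frac1p=\frac{2}{1-\sqrt\gamma}.
\end{equation}
This equals $2$ at $\gamma=0$ and is asymptotic to $2/\eps$ as $\eps\to0$.

We first consider \emph{equiangular} classes, in which all pairwise distances
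are equal. Examples are the rows of a Hadamard matrix and the blocks of a
symmetric design. Let $\Meq(\eps,d)$ be the analogue of $M(\eps,d)$ for such
classes. Theorems \ref{thm:eq} and \ref{thm:eq-lb} determine its growth rate
for every fixed $\eps\in(0,\frac12]$:
\begin{equation}\label{eq:main-eq}
\lim_{d\to\infty}\Meq(\eps,d)^{1/d}=\frac{2}{1-\sqrt\gamma}.
\end{equation}
The upper bound still holds if the distances vary by up to
$\exp(-C\sqrt d\ln d)$, for a suitable $C=C(\eps)$. It follows from a more
general statement, Theorem \ref{thm:cells}. Under a second moment hypothesis,
that theorem shows that \emph{every} pattern on a random sample occurs with
nearly its expected frequency.

We then turn to \emph{ample} classes, also called lopsided or extremal
\cite{Lawrence,BCDK}. They include all maximum classes, that is, those meeting
Sauer's bound \cite{Sauer}. They also include the sign patterns of convex sets
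and the median classes; see \cite{CCMW} for these and other examples. Let
$\Mamp(\eps,d)$ be the largest cardinality of an $\eps$-separated subset of an
ample class of VC-dimension at most $d$. Here the distances are otherwise
arbitrary, and $d$ bounds the dimension of the whole ample class. Theorems
\ref{thm:amp} and \ref{thm:c0} answer Haussler's question for these classes,
in each dimension:
\begin{equation}\label{eq:main-amp}
\Mamp(\eps,d)\le\left(1+\frac2\eps\right)^d,
\qquad
\lim_{\eps\to0}\eps^d\,\Mamp(\eps,d)=2^d .
\end{equation}
Theorem \ref{thm:amp} also gives an upper bound with the base \eqref{eq:p}
when $\gamma\ge0.07$, and with a slightly larger base for smaller $\gamma$.
Table \ref{tab:bases} compares the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
$\gamma$ & $0$ & $0.04$ & $0.09$ & $0.25$\\ \hline
Haussler's bound \eqref{eq:haussler} & $10.9$ & $11.3$ & $11.9$ & $14.5$\\
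The bound \eqref{eq:gkm} & $4$ & $6.8$ & $10.4$ & $48$\\
Ample classes (upper bound) & $2.09$ & $2.51$ & $2.86$ & $4$\\
Equiangular classes (exact) & $2$ & $2.5$ & $2.86$ & $4$
\end{tabular}
\caption{The base of the exponential in $d$, rounded.}
\label{tab:bases}
\end{table}

For unrestricted classes our constructions give $c_0\ge2$ and
$\liminf_d M(\eps,d)^{1/d}\ge1/p$. We conjecture that both are tight. We have
not proved this, and we do not improve \eqref{eq:haussler} or \eqref{eq:gkm}
without one of the two hypotheses above.

The two upper bounds have different proofs. For equiangular classes,
Chebyshev's inequality and a union bound over the patterns give the base
$1/(p(1-p))$. At $\gamma=0$ this is the base $4$ of \cite{GKM}; it is also the
barrier met by McDonald, Sahay and Wyman \cite{MSW} for quadratic residues. We
replace the union bound by a descent, in which irregular patterns force many
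more irregular patterns on a sample with one point fewer.

For ample classes we use a volume argument. Each function scans the
coordinates and retains at most $d$ of them, and the retained coordinates
locate it approximately. The scan is in the spirit of the Kleitman--Winston
algorithm \cite{KW}. It relies on the connectivity of reductions, which Moran
and Warmuth \cite{MW} used for sample compression. The closest volume counts
we know are those of Clarkson \cite{Clarkson} for arrangements and of
G\"artner and Welzl \cite{GW} for LP-type problems.

\section{Definitions and notation}

Let $\mu$ be a probability measure on $[n]=\{1,\dots,n\}$. We write $\E_t$ and
$\P_t$ for expectation and probability over $t\sim\mu$, and put
\[
\rho(x,y)=\E_t|x_t-y_t|,\qquad x,y\in[0,1]^n .
\]
Our upper bounds hold for every $\mu$, and our constructions use the uniform
measure. A class $F\subseteq\{0,1\}^n$ is \emph{$\eps$-separated} if
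$\rho(f,g)\ge\eps$ for all distinct $f,g\in F$. It \emph{shatters}
$T\subseteq[n]$ if its restriction to $T$ is all of $\{0,1\}^T$, and $\dvc(F)$
is the largest size of a shattered set. Throughout, $d\ge1$,
$0<\eps\le\frac12$, and $p$ is given by \eqref{eq:p}.

For $C\subseteq\{0,1\}^n$ and $T\subseteq[n]$, the \emph{reduction} $C^T$ is
the set of $y\in\{0,1\}^{[n]\setminus T}$ all of whose $2^{|T|}$ extensions
lie in $C$. If $C^T\neq\emptyset$ then $C$ shatters $T$. The class $C$ is
\emph{ample} if the converse holds for every $T$. It is \emph{maximum} if
$|C|=\sum_{i\le\dvc(C)}\binom ni$. We use two known facts
(\cite{BCDK}; see also \cite[Section 3.1]{CCMW}):
\begin{itemize}
\item[(A1)] Every maximum class is ample.
\item[(A2)] Every nonempty reduction of an ample class is connected, where two
vectors are adjacent if they differ in exactly one coordinate.
\end{itemize}

\section{Upper estimates on equiangular sets}

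\subsection{Preliminaries: cells and deviations}

Fix $F\subseteq\{0,1\}^n$ with $|F|=N$, and a vector $q\in(0,\frac12]^n$. A
\emph{cell} of length $j$ is a pair $(T,\sigma)$ with
$T=(t_1,\dots,t_j)\in[n]^j$ and $\sigma\in\{0,1\}^j$. Put
\[
F(T,\sigma)=\{f\in F: f_{t_i}=\sigma_i\text{ for all }i\},\qquad
w(T,\sigma)=\prod_{i=1}^j q_{t_i}^{\sigma_i}(1-q_{t_i})^{1-\sigma_i}.
\]
The \emph{deviation} of the cell is
\[
\delta(T,\sigma)=\frac{|F(T,\sigma)|}{N\,w(T,\sigma)}-1 .
\]
It is unchanged when $T$ and $\sigma$ are permuted together. It equals $0$ for
the cell of length $0$, and equals $-1$ exactly when $F(T,\sigma)$ is empty.

Consider a cell with weight $w$ and deviation $\delta$. Let $\delta_0(t)$ and
$\delta_1(t)$ be the deviations of the two cells obtained by appending the
coordinate $t$ with label $0$ or $1$. Directly from the definitions,
\begin{align}
\delta&=q_t\,\delta_1(t)+(1-q_t)\,\delta_0(t),\label{eq:avg}\\
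\sum_{f\in F(T,\sigma)}(f_t-q_t)&=Nw\,q_t(1-q_t)\bigl(\delta_1(t)-\delta_0(t)\bigr).
\label{eq:diff}
\end{align}

\subsection{Main result}

Put $\Lambda_d=(8d+8)^{3\lceil\sqrt{d+1}\rceil+7}$, so that
$\ln\Lambda_d=O(\sqrt d\ln d)$.

\begin{theorem}\label{thm:eq}
Let $F\subseteq\{0,1\}^n$ be $\eps$-separated with $\dvc(F)\le d$. Suppose that
the distances between distinct members of $F$ all lie in an interval of length
$p^3/\Lambda_d$, as they do when $F$ is equiangular. Then
\[
|F|\le\Lambda_d\left(\frac{2}{1-\sqrt\gamma}\right)^{d+3}.
\]
\end{theorem}

We deduce this from the following equidistribution statement.

\begin{theorem}\label{thm:cells}
Let $F\subseteq\{0,1\}^n$ with $|F|=N$. Let $0<a\le\frac12$,
$q\in[a,\frac12]^n$ and $K,\eta\ge0$, and suppose that
\begin{equation}\label{eq:hyp}
\E_t\Bigl(\sum_{f\in V}(f_t-q_t)\Bigr)^2\le K|V|+\eta|V|^2
\qquad\text{for all }V\subseteq F .
\end{equation}
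Let $k\ge2$, $\ell=\lceil\sqrt k\rceil$ and $0<\tau\le1$ satisfy
\begin{equation}\label{eq:kappa}
\kappa:=\frac{8K}{Na^{k+1}}+\frac{16\eta}{a^2}\le\tau^2(8k)^{-3\ell-4}.
\end{equation}
Then with probability at least $0.99$ over $T\sim\mu^k$, we have
$|\delta(T,\sigma)|<\tau$ for all $\sigma\in\{0,1\}^k$. In particular,
$\dvc(F)\ge k$.
\end{theorem}

\begin{proof}
Note that $2\le\ell\le k$. Put $\tau_h=\tau(8k)^{-h}$ for $0\le h\le\ell$, and
$\xi=(8k)^{-\ell-2}$.

\medskip\noindent\emph{Step 1: jumps are rare.}
Fix a cell of length at most $k-1$, with weight $w$ and deviation $\delta$.
Call $t$ a \emph{jump} for this cell if
\[
|\delta_1(t)-\delta_0(t)|\ge\frac{\max(\tau_\ell,|\delta|)}{k}.
\]
We have $q_t(1-q_t)\ge a/2$ and $w\ge a^{k-1}$. Hence \eqref{eq:diff} and
\eqref{eq:hyp} give
\[
\E_t\bigl(\delta_1(t)-\delta_0(t)\bigr)^2
\le\frac4{a^2}\left(\frac{K(1+\delta)}{Nw}+\eta(1+\delta)^2\right)
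\le\kappa\max(1,|\delta|)^2 .
\]
Since $\max(\tau_\ell,|\delta|)\ge\tau_\ell\max(1,|\delta|)$, Markov's
inequality and \eqref{eq:kappa} yield
\begin{equation}\label{eq:jump}
\P_t(t\text{ is a jump})\le k^2\kappa/\tau_\ell^2\le\xi .
\end{equation}
This holds for every such cell, however large its deviation.

\medskip\noindent\emph{Step 2: the all-ones pattern.}
Write $\one$ for an all-ones pattern of any length, and let $T\in[n]^j$ with
$j\le k$. Suppose that no $t_i$ is a jump for the cell
$((t_1,\dots,t_{i-1}),\one)$. By \eqref{eq:avg} we always have
$|\delta_1(t)-\delta|\le|\delta_1(t)-\delta_0(t)|$. By induction on $i$, each
new entry therefore changes the deviation by less than $\tau_\ell/k$, and
$|\delta(T,\one)|<\tau_\ell$. By \eqref{eq:jump}, this conclusion fails with
probability at most $k\xi$ when $T\sim\mu^j$.

Call a sequence of length between $k-\ell$ and $k$ \emph{good} if each of its
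subsequences $T'$ of length at least $k-\ell$, itself included, satisfies
$|\delta(T',\one)|<\tau_\ell$. Such subsequences of a good sequence are again
good. A sequence of length $k$ has at most $(k+1)^\ell$ of them, so for
$T\sim\mu^k$,
\begin{equation}\label{eq:bad}
\P(T\text{ is not good})\le(k+1)^\ell k\xi<0.001 .
\end{equation}

\medskip\noindent\emph{Step 3: descent.}
Let $h<\ell$, let $T$ be good of length $k-h$, and suppose that
$|\delta(T,\sigma)|\ge\tau_h$. As long as possible, change a $0$ of the
pattern to a $1$ in such a way that the new absolute deviation exceeds $1-1/k$
times the old one, using the leftmost available position. This stops after at
most $k$ changes, at a pattern $\sigma^*$ with
\[
|\delta(T,\sigma^*)|\ge(1-1/k)^k\tau_h\ge\tau_h/4\ge\tau_\ell .
\]
Since $T$ is good, $\sigma^*\neq\one$. Let $i$ be the first position with
$\sigma^*_i=0$. Delete this position to obtain a cell $(T^{(i)},\sigma')$,
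with deviation $\delta$. Its two extensions by $t_i$ have deviations
$\delta_0=\delta(T,\sigma^*)$ and $\delta_1$. Because the process has stopped,
$|\delta_1|\le(1-1/k)|\delta_0|$. Now \eqref{eq:avg} and $q_{t_i}\le\frac12$
give
\[
|\delta_0|\ge|\delta|\ge\Bigl(1-2q_{t_i}+\frac{q_{t_i}}k\Bigr)|\delta_0|
\ge\frac{|\delta_0|}{2k}\ge\tau_{h+1}.
\]
Moreover $|\delta_1-\delta_0|\ge|\delta_0|/k\ge\max(\tau_\ell,|\delta|)/k$.
We have shown that
\begin{equation}\label{eq:descent}
|\delta(T^{(i)},\sigma')|\ge\tau_{h+1}
\quad\text{and}\quad
t_i\text{ is a jump for }(T^{(i)},\sigma').
\end{equation}

\medskip\noindent\emph{Step 4: counting.}
Many patterns $\sigma$ may lead to the same $\sigma^*$, so we count them with
weights. Let $z(\sigma)$ be the number of zeros in $\sigma$. For $T$ of length
$k-h$, put
\[
\Sigma_h(T)=\{\sigma:|\delta(T,\sigma)|\ge\tau_h\}
\]
if $T$ is good, and $\Sigma_h(T)=\emptyset$ otherwise. Define
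\[
\Phi_h(T)=\sum_{\sigma\in\Sigma_h(T)}k^{-z(\sigma)}.
\]
A pattern leading to $\sigma^*$ is zero wherever $\sigma^*$ is. These patterns
thus have total weight at most
$(1+1/k)^kk^{-z(\sigma^*)}\le e\,k^{-z(\sigma^*)}$. The map
$\sigma^*\mapsto(i,\sigma')$ is injective, and $z(\sigma^*)=z(\sigma')+1$. So
for $h<\ell$, \eqref{eq:descent} implies
\[
\Phi_h(T)\le\frac ek\sum_{i=1}^{k-h}\
\sum_{\substack{\sigma'\in\Sigma_{h+1}(T^{(i)})\\
t_i\text{ is a jump for }(T^{(i)},\sigma')}}k^{-z(\sigma')} .
\]
When $T\sim\mu^{k-h}$, the entry $t_i$ is independent of $T^{(i)}$. Taking
expectations and using \eqref{eq:jump}, we obtain the key inequality
\[
\E\,\Phi_h\le e\xi\,\E\,\Phi_{h+1}.
\]
As $\Phi_\ell\le(1+1/k)^k\le e$, it follows that $\E\,\Phi_0\le e(e\xi)^\ell$.

If $T$ is good of length $k$ and some $\sigma$ has
$|\delta(T,\sigma)|\ge\tau$, then $\Phi_0(T)\ge k^{-k}$. Since $\ell^2\ge k$,
this has probability at most
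\[
k^ke(e\xi)^\ell\le e\,(e/64)^\ell<0.005 .
\]
Together with \eqref{eq:bad} this proves the first claim. Finally, if all
$2^k$ deviations exceed $-1$, then every pattern occurs on $T$. The entries of
$T$ are then distinct and form a shattered set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eq}]
Put $k=d+1$ and $\ell=\lceil\sqrt k\rceil$, so that
$\Lambda_d=(8k)^{3\ell+7}$. Suppose that $N=|F|>\Lambda_dp^{-k-2}$. Let $q$ be
the mean of the vectors in $F$. Complementing a coordinate preserves distances
and shattered sets, so we may assume $q_t\le\frac12$ for all $t$.

Two independent uniform members of $F$ have mean distance
$\E_t\,2q_t(1-q_t)$, which is at least $\eps(1-1/N)$. As $N\ge4k^2$,
\[
\E_t\,q_t(1-q_t)\ge p(1-p)-\frac p{4k^2}.
\]
Let $a=p(1-1/k)$ and $Y=\{t:q_t\ge a\}$. The left side is at most
$a(1-a)+\mu(Y)/4$, so Lemma \ref{lem:gap} gives $\mu(Y)\ge p/k^2$.

Condition $\mu$ on $Y$, and redefine $q_t=\frac12$ outside $Y$. By Lemma
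\ref{lem:var}, the hypothesis \eqref{eq:hyp} holds for the conditioned measure
with $K=k^2/(2p)$ and $\eta=2k^2p^2/\Lambda_d$. Since $a^{k+1}\ge p^{k+1}/8$
and $a\ge p/2$,
\[
\kappa\le\frac{32k^2}{Np^{k+2}}+\frac{128k^2}{\Lambda_d}
\le\frac{160k^2}{\Lambda_d}\le(8k)^{-3\ell-4}.
\]
Theorem \ref{thm:cells} with $\tau=1$ now gives $\dvc(F)\ge d+1$, a
contradiction.
\end{proof}

\noindent\textbf{Remark:}
Theorem \ref{thm:cells} also applies to classes that are not equiangular. Fix
$m\ge2$, and let $F$ consist of the $Q$ additive translates of the subgroup of
index $m$ in $\mathbb F_Q^\times$. By the Gauss sum bound, the nontrivial
additive character sums over this subgroup have modulus at most $\sqrt Q$.
Parseval's identity then gives \eqref{eq:hyp} with $K=1$, $\eta=0$ and
$q_t=(Q-1)/(mQ)$. Hence $\dvc(F)\ge(1-o(1))\log_mQ$. This doubles the lower
bound of \cite[Theorem 1.6]{MSW}, and for $m=2$ it is the value conjectured
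there.

\section{Upper estimates in ample classes}

For $0<r\le\frac12$, define
\[
b(r)=\max_{0<\theta\le1}(\theta r)^{-\theta}=
\begin{cases}
1/r,& r\le1/e,\\
e^{1/(er)},& r\ge1/e .
\end{cases}
\]
Thus $b(p)=2/(1-\sqrt\gamma)$ whenever $\gamma\ge(1-2/e)^2\approx0.0698$.

\begin{theorem}\label{thm:amp}
Let $C\subseteq\{0,1\}^n$ be ample with $\dvc(C)\le d$, and let $F\subseteq C$
be $\eps$-separated. Then
\begin{itemize}
\item[(a)] $|F|\le(1+2/\eps)^d$;
\item[(b)] $|F|\le8(d+1)^4\,b(p)^{d+1}$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $r>0$, and let $L$ be the largest number of members of $F$ at distance
less than $r$ from one point of $[0,1]^n$. Let $0<U_1<\dots<U_d<r$ be random
times such that $(U_1,\dots,U_k)$ has a density bounded by $m_k$ for each
$k\ge1$, and put $m_0=1$. We will prove that
\begin{equation}\label{eq:volume}
|F|\le L\sum_{k=0}^d\frac{m_k}{k!},
\end{equation}
and choose $r$ and the times at the end.

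\medskip\noindent\emph{Step 1: states.}
Fix $f\in C$. A \emph{state} is a pair $(T,S)$ of disjoint subsets of $[n]$
such that some $y\in C^T$ agrees with $f$ outside $T\cup S$. For example,
$(\emptyset,\emptyset)$ is a state. A state is \emph{closed} if every
$y\in C^T$ agrees with $f$ outside $T\cup S$.

Suppose that $(T,S)$ is not closed. By (A2), there are adjacent $y,y'\in C^T$
such that $y$ agrees with $f$ outside $T\cup S$ and $y'$ does not. They differ
in a coordinate $s\notin T\cup S$, and their common restriction lies in
$C^{T\cup\{s\}}$. Hence both
\[
(T\cup\{s\},S)\qquad\text{and}\qquad(T,S\cup\{s\})
\]
are states. Fix one such coordinate $s=s(f,T,S)$. Since $C$ shatters
$T\cup\{s\}$, a state that is not closed has $|T|<d$.

\medskip\noindent\emph{Step 2: the scan.}
Start at $(\emptyset,\emptyset)$ with a clock set to $u=0$. While the state
$(T,S)$ is not closed, put $s=s(f,T,S)$ and $j=|T|+1$, and do the following.
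\begin{itemize}
\item If $U_j-u<\mu(s)$, \emph{retain} $s$: record $v_s=U_j-u$, add $s$ to
$T$, and move the clock to $U_j$.
\item Otherwise \emph{release} $s$: add $s$ to $S$ and advance the clock by
$\mu(s)$.
\end{itemize}
The scan ends, because $T\cup S$ grows at each step. The clock never passes
the next unused time $U_j$, so $0\le v_s<\mu(s)$ for every retained $s$. At
every stage,
\begin{equation}\label{eq:clock}
\mu(S)+\sum_{s\in T}v_s=u\le U_d<r .
\end{equation}
The \emph{output} is the final set $T$ together with the point
$x\in[0,1]^T$ determined by $|x_s-f_s|=v_s/\mu(s)$.

\medskip\noindent\emph{Step 3: the output locates $f$.}
Let $\mathcal T$ be the family of sets $T$ with $C^T\ne\emptyset$. For each
$T\in\mathcal T$ fix some $y^T\in C^T$, independently of $f$. Let
$c(T,x)\in[0,1]^n$ equal $x$ on $T$ and $y^T$ elsewhere. The final state is
closed, so $y^T$ agrees with $f$ outside $T\cup S$. By \eqref{eq:clock}, the
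output $(T,x)$ therefore satisfies
\[
x\in E_{f,T}:=\{x\in[0,1]^T:\rho(f,c(T,x))<r\}.
\]

\medskip\noindent\emph{Step 4: the output is spread out.}
Given $f$, the final set $T$ determines the entire sequence of states. Indeed,
no coordinate is examined twice, so an examined coordinate is retained exactly
when it belongs to the final set. In particular, $f$ and $T$ determine the
order $s_1,\dots,s_k$ in which the elements of $T$ are retained. They also
determine the mass $\alpha_i$ released between $s_{i-1}$ and $s_i$ (before
$s_1$, when $i=1$). With $U_0=0$, we have
\[
U_i=U_{i-1}+\alpha_i+\mu(s_i)\,|x_{s_i}-f_{s_i}|,\qquad 1\le i\le k .
\]
On $[0,1]^T$ this is an affine map $x\mapsto(U_1,\dots,U_k)$, which multiplies
volumes by $\prod_{s\in T}\mu(s)$. If the scan ends with $T$, then
$(U_1,\dots,U_k)$ lies in the image of $E_{f,T}$. Hence
\[
\P(\text{the scan of $f$ ends with }T)
\le m_{|T|}\vol(E_{f,T})\prod_{s\in T}\mu(s),
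\]
where the one-point set $[0,1]^\emptyset$ has volume $1$.

Sum this over $T\in\mathcal T$ and $f\in F$. The left side sums to $|F|$. For
each $T$, a point $x$ lies in at most $L$ of the sets $E_{f,T}$, so
$\sum_f\vol(E_{f,T})\le L$. Finally, every $T\in\mathcal T$ has at most $d$
elements, and $\sum_{|T|=k}\prod_{s\in T}\mu(s)\le1/k!$. This proves
\eqref{eq:volume}.

\medskip\noindent\emph{Step 5: the parameters.}
For (a), take $r=\eps/2$. Then $L\le1$ by the triangle inequality, and Lemma
\ref{lem:times}(a) gives the claim. For (b), take $r=pd/(d+1)$. Lemma
\ref{lem:johnson} gives $L\le2(d+1)^2$. The definition of $b$ gives
\[
b(r)^{d+1}\le(1+1/d)^{d+1}b(p)^{d+1}\le4\,b(p)^{d+1},
\]
and Lemma \ref{lem:times}(b) completes the proof.
\end{proof}

\section{A matching lower bound for equiangular sets}

Random vectors of density $p$ have distances close to $\eps$. The distances
can be made exactly equal by adding sparse columns, which create no large
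shattered sets.

\begin{theorem}\label{thm:eq-lb}
For every $\eps\in(0,\frac12]$ there is $c>0$ such that
$\Meq(\eps,d)\ge c\,p^{-d}$ for all sufficiently large $d$.
\end{theorem}

\begin{proof}
For $\eps=\frac12$, take the rows of a Hadamard matrix of order $2^d$, as in
\cite{GKM}. Assume now that $p<\frac12$ and that $d$ is large. Put
\[
k=d+1,\qquad a=p+\frac1d\le\frac12,\qquad
N=\bigl\lfloor e^{-2}a^{-(k-3)}\bigr\rfloor,\qquad \eps'=2a(1-a).
\]
Then $N\ge c\,p^{-d}$ for some $c=c(p)>0$, and $\eps'\ge\eps+(1-2p)/d$.
Consider an $N\times N^7$ matrix with independent entries, each equal to $1$
with probability $a$ and to $0$ otherwise.

Fix $k$ columns and put $R=\binom k3$. If these columns are shattered, at
least $R$ rows have exactly three zeros in them. This has probability at most
\[
\binom NR\bigl(Ra^{k-3}\bigr)^R\le\bigl(eNa^{k-3}\bigr)^R\le e^{-R}.
\]
There are at most $N^{7k}\le p^{-7k^2}$ choices of columns. So with
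probability tending to $1$, the rows have VC-dimension at most $d$. Let
$D(f,g)$ be the number of columns in which rows $f$ and $g$ differ. By
Hoeffding's inequality, with probability tending to $1$ we also have
$|D(f,g)-\eps'N^7|\le N^4$ for all pairs of rows. Fix a matrix with both
properties.

Let $D_0$ be the least of the numbers $D(f,g)$, and duplicate every column.
For each pair $\{f,g\}$, add $D(f,g)-D_0\le2N^4$ columns whose only ones are
in rows $f$ and $g$. Then add columns with a single one, until each row has
exactly $W=2N^5$ ones in these two kinds of added column. There are at most
$NW=2N^6$ such columns. Any two rows now differ in exactly
\[
2D(f,g)+2W-2\bigl(D(f,g)-D_0\bigr)=2D_0+2W
\]
columns. The class is thus equiangular, with normalized distance at least
\[
\frac{\eps'N^7-N^4}{N^7+N^6}\ge\eps'-\frac2N\ge\eps .
\]
Duplicating columns does not change the VC-dimension, and a column with at
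most two ones lies in no shattered set of size three. The VC-dimension is
therefore still at most $d$.
\end{proof}

Theorems \ref{thm:eq} and \ref{thm:eq-lb} together give \eqref{eq:main-eq}.

\section{The constant $c_0$ for ample classes}

Graphs of polynomials over a finite field are a standard family of sets with
small intersections. We show that any such family lies in a maximum class.

\begin{theorem}\label{thm:c0}
Fix $d\ge1$. As $\eps\to0$, there are maximum classes of VC-dimension $d$ that
contain $\eps$-separated sets of cardinality $(1-o(1))(2/\eps)^d$.
Consequently, $\eps^d\Mamp(\eps,d)\to2^d$.
\end{theorem}

\begin{proof}
Consider any family of subsets of $[n]$, called blocks, such that each has at
least $d$ elements and any two share fewer than $d$. For a $d$-set $D$
contained in a block $B$, which is then unique, put
\[
A_D=D\cup\{t\in B:t<\min D\}.
\]
For every other $d$-set put $A_D=D$. Let $C$ consist of all the sets $A_D$
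and all sets of size less than $d$, identified with their indicator vectors.
Each block belongs to $C$: take $D$ to be its $d$ largest elements. The set
$D$ is recovered from $A_D$ as its $d$ largest elements, so
$|C|=\sum_{i\le d}\binom ni$.

We claim that $C$ shatters no set $Y$ of size $d+1$. If $Y$ lies in no block,
then no member of $C$ contains $Y$. Suppose instead that $Y$ lies in a block
$B$, and put $Y'=Y\setminus\{\min Y\}$. A member of $C$ that contains $Y'$ has
the form $A_D$. Here $D$ must lie in a block, since otherwise
$D=A_D=Y'\subseteq B$. That block contains the $d$ points of $Y'$, so it is
$B$. Moreover $\min D\ge\min Y'>\min Y$, and so $\min Y\in A_D$. Thus no
member of $C$ has trace $Y'$ on $Y$. This proves the claim, and $C$ is maximum
of VC-dimension $d$.

Now let $Q\ge d$ be prime and identify $[n]$ with $\mathbb F_Q^2$. Take as
blocks the graphs of the $Q^d$ polynomials of degree less than $d$. Two graphs
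share fewer than $d$ points, so their distance is at least $(2/Q)(1-d/Q)$. By
the prime number theorem, we can choose $Q=(1-o(1))\,2/\eps$ so that this is
at least $\eps$. The last assertion follows from (A1) and Theorem
\ref{thm:amp}(a).
\end{proof}

\section{Technical lemmata}

We collect the elementary estimates used above.

\begin{lemma}\label{lem:gap}
If $k\ge1$ and $a=p(1-1/k)$, then $p(1-p)-a(1-a)\ge p/(2k^2)$.
\end{lemma}

\begin{proof}
The difference equals $(p/k)(1-2p+p/k)$. The second factor decreases in $p$
and equals $1/(2k)$ at $p=\frac12$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $F\subseteq\{0,1\}^n$ have mean $q$. Suppose that all distances between
distinct members lie in $[\eps_0,\eps_0+\eta_0]$, where $0\le\eps_0\le1$. Then
for every $V\subseteq F$,
\[
\E_t\Bigl(\sum_{f\in V}(f_t-q_t)\Bigr)^2\le\frac{|V|}2+2\eta_0|V|^2 .
\]
\end{lemma}

\begin{proof}
Put $c_f=1-|V|/|F|$ for $f\in V$ and $c_f=-|V|/|F|$ for $f\in F\setminus V$.
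Then $\sum c_f=0$, $\sum c_f^2\le|V|$ and $\sum|c_f|\le2|V|$. Since
$\rho(f,g)=\E_t(f_t-g_t)^2$, the quantity to be bounded is
\begin{align*}
\E_t\Bigl(\sum_{f}c_ff_t\Bigr)^2
&=-\frac12\sum_{f\ne g}c_fc_g\,\rho(f,g)\\
&=\frac{\eps_0}2\sum_fc_f^2-\frac12\sum_{f\neq g}c_fc_g\bigl(\rho(f,g)-\eps_0\bigr).
\end{align*}
The first term is at most $|V|/2$, and the second is at most
$\frac12\eta_0(\sum|c_f|)^2$ in absolute value.
\end{proof}

The next lemma is a form of Johnson's bound \cite{Johnson}.

\begin{lemma}\label{lem:johnson}
An $\eps$-separated subset of $\{0,1\}^n$ has at most $2(d+1)^2$ members
within distance $r=pd/(d+1)$ of any point $c\in[0,1]^n$.
\end{lemma}

\begin{proof}
Suppose there are $L\ge1$ such members, with mean $q$. Put
$\lambda_t=\min(q_t,1-q_t)$. The average of $|f_t-c_t|$ over these members is
at least $\lambda_t$, so $\E_t\lambda_t\le r\le\frac12$. Computing their mean
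pairwise distance and using concavity,
\[
\eps(1-1/L)\le\E_t\,2\lambda_t(1-\lambda_t)\le2r(1-r).
\]
Lemma \ref{lem:gap} with $k=d+1$ now gives $\eps/L\ge p/(d+1)^2$. The claim
follows because $\eps\le2p$.
\end{proof}

\begin{lemma}\label{lem:times}
Let $0<r\le\frac12$. For each of the following inequalities there are random
times $0<U_1<\dots<U_d<r$, and bounds $m_k$ on the densities of
$(U_1,\dots,U_k)$, for which it holds (with $m_0=1$):
\[
\text{\rm(a)}\ \ \sum_{k=0}^d\frac{m_k}{k!}\le\Bigl(1+\frac1r\Bigr)^d;
\qquad
\text{\rm(b)}\ \ \sum_{k=0}^d\frac{m_k}{k!}\le(d+1)^2\,b(r)^{d+1}.
\]
\end{lemma}

\begin{proof}
Take the order statistics of $d$ independent uniform points of $(0,r)$. On the
region $0<u_1<\dots<u_k<r$, the first $k$ of them have density
\[
k!\binom dkr^{-k}\Bigl(1-\frac{u_k}r\Bigr)^{d-k}.
\]
We may therefore take $m_k=k!\binom dkr^{-k}$, which gives (a).

For (b), condition on the event that $U_k\ge kr/(d+1)$ for all $k$. The cyclic
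shift argument \cite{Spitzer} shows that this event has probability at least
$1/(d+1)$. Indeed, the $d+1$ spacings, each reduced by $r/(d+1)$, are
exchangeable and sum to zero, so some cyclic shift of them has nonnegative
partial sums. For $k\ge1$ put $\theta=k/(d+1)$. After conditioning we may take
\[
\frac{m_k}{k!}=(d+1)\binom dkr^{-k}(1-\theta)^{d-k}
\le(d+1)(\theta r)^{-k}\le(d+1)\,b(r)^{d+1},
\]
where we used $\binom dk\theta^k(1-\theta)^{d-k}\le1$. The final bound also
holds for $k=0$, and summing over $k$ gives (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCDK}
H.-J. Bandelt, V. Chepoi, A. Dress, and J. Koolen.
\newblock Combinatorics of lopsided sets.
\newblock {\em European J. Combin.}, 27:669--689, 2006.

\bibitem{BLL}
N.~H. Bshouty, Y. Li, and P.~M. Long.
\newblock Using the doubling dimension to analyze the generalization of
learning algorithms.
\newblock {\em J. Comput. System Sci.}, 75(6):323--335, 2009.

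\bibitem{CCMW}
J. Chalopin, V. Chepoi, S. Moran, and M.~K. Warmuth.
\newblock Unlabeled sample compression schemes and corner peelings for ample
and maximum classes.
\newblock arXiv:1812.02099.

\bibitem{Clarkson}
K.~L. Clarkson.
\newblock A bound on local minima of arrangements that implies the upper bound
theorem.
\newblock {\em Discrete Comput. Geom.}, 10:427--433, 1993.

\bibitem{GW}
B. G\"artner and E. Welzl.
\newblock A simple sampling lemma: analysis and applications in geometric
optimization.
\newblock {\em Discrete Comput. Geom.}, 25:569--590, 2001.

\bibitem{GKM}
L.-A. Gottlieb, A. Kontorovich, and E. Mossel.
\newblock VC bounds on the cardinality of nearly orthogonal function classes.
\newblock arXiv:1007.4915.

\bibitem{HS}
S. Hanneke and A. Shaeiri.
\newblock Shattering, stars, and thresholds.
\newblock arXiv:2612.37345.

\bibitem{Haussler}
D. Haussler.
\newblock Sphere packing numbers for subsets of the Boolean $n$-cube with
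bounded Vapnik--Chervonenkis dimension.
\newblock {\em J. Combin. Theory Ser. A}, 69(2):217--232, 1995.

\bibitem{HWS}
S. Hu, N. Weinberger, and O. Shayevitz.
\newblock On the VC-dimension of binary codes.
\newblock arXiv:1703.01586.

\bibitem{Johnson}
S.~M. Johnson.
\newblock A new upper bound for error-correcting codes.
\newblock {\em IRE Trans. Inform. Theory}, 8:203--207, 1962.

\bibitem{KW}
D.~J. Kleitman and K.~J. Winston.
\newblock On the number of graphs without 4-cycles.
\newblock {\em Discrete Math.}, 41:167--172, 1982.

\bibitem{Lawrence}
J. Lawrence.
\newblock Lopsided sets and orthant-intersection by convex sets.
\newblock {\em Pacific J. Math.}, 104:155--173, 1983.

\bibitem{MSW}
B. McDonald, A. Sahay, and E.~L. Wyman.
\newblock The VC dimension of quadratic residues in finite fields.
\newblock arXiv:2210.03789.

\bibitem{MW}
S. Moran and M.~K. Warmuth.
\newblock Labeled compression schemes for extremal classes.
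\newblock In {\em Algorithmic Learning Theory (ALT)}, 2016.

\bibitem{Sauer}
N. Sauer.
\newblock On the density of families of sets.
\newblock {\em J. Combin. Theory Ser. A}, 13:145--147, 1972.

\bibitem{Spitzer}
F. Spitzer.
\newblock A combinatorial lemma and its application to probability theory.
\newblock {\em Trans. Amer. Math. Soc.}, 82:323--339, 1956.

\end{thebibliography}
\end{document}
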